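# Sparse Quasiconvex Sums, Matrices with One Negative Eigenvalue, and Treewidth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quasiconvex sum of functions of separate variables has at most one nonconvex term. This paper treats sums on an open box whose terms share variables according to a graph $G$. If $G$ has treewidth $k$, a quasiconvex sum of this kind becomes convex when at most $k+1$ suitably chosen variables are fixed at the coordinates of any given point. For every $G$, some smooth example needs $k+1$. Likewise, a real symmetric matrix supported on $G$ with exactly one negative eigenvalue becomes positive semidefinite after at most $k+1$ rows and the corresponding columns are deleted. The main result is a converse for matrices: every graph of treewidth $k\ge2$ supports such a matrix that needs $k/\operatorname{polylog}k$ deletions. These matrices therefore determine treewidth up to a polylogarithmic factor.

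## 1. INTRODUCTION

Martos [18] and Cottle and Ferland [8] characterized the quadratic forms that are quasiconvex but not convex on the nonnegative orthant. Their matrices, called merely positive subdefinite, are the entrywise nonpositive matrices with exactly one negative eigenvalue. If quasiconvexity is required only on some open box, the eigenvalue condition alone remains [2, Chapter 6].

In [11], Ferland examined what is lost in passing from positive semidefinite to positive subdefinite matrices. He found that a merely positive subdefinite matrix cannot split into two nonzero blocks, that its zeros are severely restricted, and that the class is not closed under addition. Debreu and Koopmans [10] proved a counterpart of the first fact for arbitrary functions: a separable quasiconvex sum has at most one nonconvex term. The later developments in [1, 9, 17] also concern separable functions.

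This paper considers terms that share variables, and asks how much nonconvexity a given pattern of zeros permits. The answer is governed by the treewidth $\operatorname{tw}(G)$ of the graph of the pattern. For functions on an open box, the number of variables that must be fixed to restore convexity is exactly $\operatorname{tw}(G)+1$ in the worst case. For matrices with exactly one negative eigenvalue and entries of arbitrary sign, call the corresponding number $\tau(G)$. We prove that, for an absolute constant $\gamma$,
$$\frac{k}{\gamma(\log k)^{\gamma}}\le\tau(G)\le k+1,\qquad k=\operatorname{tw}(G)\ge2. \tag{1.1}$$

The closest earlier matrix parameter is Colin de Verdière's $\nu(G)$, the largest nullity of a positive semidefinite matrix with pattern $G$ satisfying a transversality condition [7]. It is also at most $k+1$, but it is $O(\sqrt k)$ on cubic expanders. The Laplacian bound of Gima et al. [12] is a special case of the upper bound in (1.1), and it stays bounded on square grids. By (1.1), a suitable matrix with one negative eigenvalue is nearly sharp on every graph.

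The lower bound is the main result. Grid minors cannot supply it, since their side may be at most $\sqrt{k+1}$. Expander minors cannot either, since planar graphs have no large ones. Chekuri and Chuzhoy [5] embed a large expander by paths that may share vertices, but a matrix has only one variable per vertex. We show that linear changes of variables let paths cross, and that every graph has enough room for the crossings required.

Notation is fixed in Sec. 2, and the earlier results used are stated in Sec. 3. Sec. 4 contains the upper bounds, their sharpness for functions, and the changes of variables. The lower bound is proved in Sec. 5. Whether its logarithmic factor can be removed is left open.

## 2. PRELIMINARIES

Let $G=(V,E)$ be a finite simple graph. Logarithms are to base 2, and eigenvalues are counted with multiplicity. The set of edges leaving $S\subseteq V$ is $\partial S$, or $\partial_GS$.

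A **$G$-matrix** is a real symmetric matrix $D=(d_{uv})$ indexed by $V$, with $d_{uv}=0$ for distinct nonadjacent $u,v$. Let $\tau(D)$ be the least size of a set $S$ such that deleting the rows and columns in $S$ leaves a positive semidefinite matrix, possibly empty. Put
$$\tau(G)=\max\{\tau(D): D\text{ is a $G$-matrix with exactly one negative eigenvalue}\}.$$
A **$G$-sum** is a function on an open box in $\mathbb R^V$ that is a sum of real functions, each depending only on the variables of one clique of $G$.

Two vertex sets **touch** if they intersect or are joined by an edge. A **bramble** is a family of nonempty connected vertex sets that touch pairwise.

A **separation** is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. A **tangle of order $K$** selects one of $(A,B)$ and $(B,A)$ for each separation of order less than $K$, so that no three selected pairs satisfy $G[A_1]\cup G[A_2]\cup G[A_3]=G$.

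The following grouping fact is standard.

**Lemma 2.1.** *Let a connected graph have degrees at most $r$, where $r\ge2$, and vertex weights in $[0,M]$ with total at least $M>0$. Its vertices can be partitioned into connected sets with weights in $[M,(r+1)M]$.*

*Proof.* Root a spanning tree at a leaf. Repeatedly remove a minimal descendant subtree of weight at least $M$. Each has weight at most $rM$. Add the final remainder to the last piece. $\square$

## 3. EARLIER RESULTS

**Theorem 3.1 [10]; see also [9].** *Let $f_1,f_2$ be nonconstant real functions on finite-dimensional open convex sets. If $f_1(x)+f_2(y)$ is quasiconvex on the product, then $f_1$ or $f_2$ is convex.*

**Theorem 3.2 [22].** *For every bramble of $G$, some set of at most $\operatorname{tw}(G)+1$ vertices meets all its members. Some bramble requires that many vertices.*

**Theorem 3.3 [4, Theorem 1.1; 5, Lemma 2.13].** *A graph of treewidth $k$ has a connected minor, with degrees at most 3 and $O(k^4)$ vertices, containing a set $T$ of $\Omega(k/\operatorname{polylog}k)$ vertices such that, in the minor,*
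$$|\partial S|\ge\min\{|S\cap T|,|T\setminus S|\}\quad\text{for every vertex set }S. \tag{3.1}$$

**Theorem 3.4 [19, 14, 5].** *There is a positive integer $c_0$ with the following property. Let $J$ have a tangle of order at least $(2r)^{c_0}$. Let $Y$ be a set of $r\ge1$ vertices such that no member $(A,B)$ of the tangle of order less than $r$ has $Y\subseteq A$. Then $J$ has a $3r^2\times3r^2$ grid minor in which the first $r$ branch sets of the first column each contain a vertex of $Y$.*

This is [19, (2.2)] with a polynomial bound. The proof there needs only a grid of side $r(3r^2+2r)+1$ controlled by the tangle. Such a grid is provided by [14, Lemma 14.6] and the polynomial grid theorem [5].

**Theorem 3.5 [3].** *There is a constant $\beta$ with the following property. Sample the vertices of a $\kappa$-connected graph with at most $n$ vertices independently with probability $p$. If $\kappa p^2\ge\beta\log n$, the sample induces a connected graph with probability at least $1-1/n$.*

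**Theorem 3.6 [16].** *There is a constant $\beta'$ with the following property. Let $h$ be even and $c\ge\beta'\log^2h$. Suppose that, for each $i\le c$ and each bisection of an $h$-element set, a perfect matching between the halves is given. Then one bisection can be chosen for each $i$ so that the multigraph formed by the $c$ matchings satisfies $|\partial S|\ge|S|/2$ whenever $|S|\le h/2$.*

## 4. PROPERTIES

### 4.1. Localization of nonconvexity

**Theorem 4.1.**

(i) *Let $f$ be a quasiconvex $G$-sum on an open box $X$, and let $a\in X$. There is a set $S$, possibly depending on $a$, with $|S|\le\operatorname{tw}(G)+1$, such that $f$ is convex on $\{x\in X:x_S=a_S\}$.*

(ii) $\tau(G)\le\operatorname{tw}(G)+1$.

*Proof.* Let $f_U$ denote $f$ with the variables outside $U$ fixed at $a$. Call a connected set $U$ bad if $f_U$ is not convex. If $U$ and $U'$ do not touch, no clique meets both, so $f_{U\cup U'}$ differs from $f_U+f_{U'}$ by a constant. By Theorem 3.1 they are not both bad.

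Thus the bad sets form a bramble. Let $S$ meet them all, as in Theorem 3.2. Up to a constant, $f_{V\setminus S}$ is the sum of the $f_U$ over the components $U$ of $G-S$, and each of these is convex.

For (ii), call a connected set $U$ bad if the principal submatrix $D[U]$ is not positive semidefinite. Two bad sets that do not touch would give $D$ two negative eigenvalues. The rest is unchanged. $\square$

For example, let $G$ be connected, with $n\ge2$ vertices, maximum degree $r$, Laplacian $L$, and second Laplacian eigenvalue $\lambda_2$. Apply (ii) to $L-\lambda_2I$ and test on the indicator vector of $V\setminus S$. This gives $r|S|\ge\lambda_2(n-|S|)$, and hence the bound $\operatorname{tw}(G)+1\ge n\lambda_2/(r+\lambda_2)$ of [12].

### 4.2. Sharpness for smooth functions

**Theorem 4.2.** *For every $G$ there is a quasiconvex $G$-sum $f$ of class $C^\infty$, on an open box $X$ containing $0$, that is not convex on $\{x\in X:x_S=0\}$ for any $S$ with $|S|\le\operatorname{tw}(G)$.*

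*Proof.* If $G$ has no edge, take $f=-e^{x_1}$. Otherwise, pass to a component of the same treewidth. Choose a bramble $B_1,\dots,B_m$ that no $\operatorname{tw}(G)$ vertices meet entirely, and let $\chi^j$ be the indicator vector of $B_j$. For an edge $uv$, call the nonzero points $j(\chi^j_u,\chi^j_v)$ exceptional.

There is a smooth convex $F_{uv}$ on $\mathbb R^2$ whose Hessian is positive definite except at the exceptional points $p$, where its kernel is $\mathbb Rp$. If there are no such points, take $|z|^2$. Otherwise put
$$q_p(z)=M(2p^Tz-|p|^2)+\det(p,z)^2+|z-p|^4 .$$
The Hessian of $q_p$ is positive definite away from $p$ and has kernel $\mathbb Rp$ at $p$. For large $M$, the function $q_p$ exceeds all the others by 2 near $p$.

Convolve the maximum function with an even mollifier supported in the unit ball, and compose the result with $(q_p)_p$. The composite equals $q_p$ near $p$. Its Hessian everywhere dominates a convex combination of the Hessians of the $q_p$. It therefore serves as $F_{uv}$.

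Let $F=\sum_{uv\in E}F_{uv}(x_u,x_v)$, and suppose that $\nabla^2F(x)\xi=0$ with $\xi_u\ne0$. For every neighbor $v$ of $u$, the point $(x_u,x_v)$ is exceptional and $(\xi_u,\xi_v)$ is a multiple of it. Hence $x_u=j$ for some $j$ with $u\in B_j$. Moreover, $(x_v,\xi_v)$ equals $(j,\xi_u)$ if $v\in B_j$, and $(0,0)$ otherwise.

Since $B_j$ is connected, $\xi$ is constant on $B_j$, while $x=j$ on $B_j$ and $x=0$ on its outside neighbors. Any other nonzero coordinate of $\xi$ gives the same $j$, because the members of the bramble touch. So $\xi$ is a multiple of $\chi^j$.

It follows that $\nabla^2F+\mathbf 1\mathbf 1^T$ is positive definite everywhere. Let its eigenvalues be at least $2\eta>0$ on the closure of $X=(-1,m+1)^V$, and put
$$f(x)=F(x)-\tfrac12\eta|x|^2+N\,\mathbf 1^Tx .$$
As $N\to\infty$, $\nabla f/N\to\mathbf 1$ uniformly on $X$. For large $N$, the matrix $\nabla^2f+\nabla f\nabla f^T/N^2$ is therefore positive definite on $X$. Then $\exp(f/N^2)$ is convex, and $f$ is quasiconvex.

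If $|S|\le\operatorname{tw}(G)$, then $S$ misses some $B_j$. The second derivative of $f$ at $j\chi^j$ in the direction $\chi^j$ is $-\eta|B_j|<0$. $\square$

This construction uses a different point for each member of the bramble. A quadratic form has only one Hessian, so it requires another method.

### 4.3. Shifts and crossings

Let $uv$ be an edge. The **shift** from $v$ to $u$ replaces $vw$ by $uw$ for every $w\ne u$ adjacent to $v$ but not to $u$. This is Kelmans' operation [15], restricted to adjacent vertices.

A **reduction** of $G$ is a graph obtained by shifts and by deletions of edges and vertices. A shift followed by the deletion of $v$ is a contraction, so every minor is a reduction.

**Theorem 4.3.** *If $F$ is a nonempty reduction of $G$, then $\tau(F)\le\tau(G)$.*

*Proof.* Deletions are handled by filling in zeros. Suppose that $F$ arises by the shift from $v$ to $u$, and let $R$ be the set of vertices $w$ whose edge was moved.

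Choose an $F$-matrix $D$ with exactly one negative eigenvalue and $\tau(D)=\tau(F)$. Adding a small positive multiple of $I$ preserves these properties and makes $D$ nonsingular. For $\delta>0$ put
$$Q_\delta=y^TDy+2\delta\sum_{w\in R}d_{uw}y_vy_w,\qquad y_v=\frac{x_v-x_u}{\delta},\qquad y_w=x_w\ \ (w\ne v).$$
For $w\in R$, the two terms containing $d_{uw}$ combine to $2d_{uw}x_vx_w$. Every neighbor of $v$ in $F$, other than $u$, is adjacent in $G$ to both $u$ and $v$. Hence the matrix of $Q_\delta$ in the variables $x$ is a $G$-matrix. For small $\delta$ it has exactly one negative eigenvalue.

Let $|S|<\tau(F)$. If $v\notin S$ or $u\in S$, choose $y$ vanishing on $S$ with $y^TDy<0$. The corresponding $x$ also vanishes on $S$. If $v\in S$ and $u\notin S$, choose such a $y$ vanishing on $(S\setminus\{v\})\cup\{u\}$, and then change $y_u$ to $-\delta y_v$. Again $x$ vanishes on $S$.

In both cases $Q_\delta<0$ for small $\delta$. There are finitely many sets $S$, so one $\delta$ serves for all. $\square$

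**Lemma 4.4.** *Let $(A,B)$ be a separation of $G$, with $Y=A\cap B$ of size $r$. Suppose that $G[B]$ has a grid minor rooted at $Y$ as in Theorem 3.4. Then $G[A]$, with all edges inside $Y$ added, is a reduction of $G$.*

*Proof.* By contractions and deletions, obtain $G[A]$ with an $r\times3r^2$ grid attached along its first column $Y$.

Consider a $2\times3$ subgrid away from the first and last columns, with upper row $a_1a_2a_3$ and lower row $b_1b_2b_3$. Delete the other vertical edges in its columns. Contract $a_1a_2$ to $u$ and $b_2b_3$ to $v$. The adjacent vertices $u,v$ now have the common neighbors $b_1,a_3$. The shift from $v$ to $u$ therefore moves only the edge leaving $v$ to the right.

Afterwards, the path arriving in the upper row passes through $u$ and leaves in the lower row. The path arriving in the lower row passes through $b_1,v,a_3$ and leaves in the upper row. The two paths are disjoint and are joined by the edge $uv$.

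Use $\binom r2$ such exchanges, in disjoint triples of columns, to reverse the order of the rows. Every two of the resulting $r$ paths are adjacent. Contract each path to its vertex in $Y$. $\square$

This device is a relative of the planar crossover for Boolean circuits [20].

## 5. CONSTRUCTION OF MATRICES WITH ONE NEGATIVE EIGENVALUE

**Theorem 5.1.** *There is an absolute constant $\gamma$ such that every graph $G$ of treewidth $k\ge2$ satisfies $\tau(G)\ge k/(\gamma(\log k)^\gamma)$.*

The proof reduces $G$ to a large expander. We contract parts of $G$ and add certain cliques, obtaining a highly connected graph $\Gamma$. Subgraphs that use these cliques sparingly are reductions of $G$, and one of them has the required expander as a minor. Clustering by a potential is adapted from Chuzhoy [6]. The use of a separate random subgraph for each matching in Theorem 3.6 follows Rao and Zhou [21].

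By Theorems 3.3 and 4.3, assume that $G$ is connected, has $n$ vertices and degrees at most 3, and contains a set $T$ satisfying (3.1). Put $\ell=\lceil\log n\rceil$. It suffices to prove $\tau(G)\ge|T|/\ell^{O(1)}$. Set
$$q=\ell^3,\quad \kappa=\ell^6,\quad \varepsilon=\ell^{-19},\quad g=11q/\varepsilon,$$
$$b=\ell^{48+4c_0},\quad \Delta=\ell^{10}b,\quad \Theta=2\Delta^2 .$$
Since $\tau(G)\ge1$, we may assume that $\ell$ exceeds any fixed constant and that $|T|\ge\Theta^8$.

### 5.1. Clusters

Put
$$d(S)=|\partial S|+|S\cap T|,\qquad \varphi(x)=x+\varepsilon\max\{x-b,0\}.$$
Among the partitions of $V$ into sets $C$ with $d(C)\le\Delta$, choose one minimizing $\sum\varphi(d(C))$. The partition into singletons is admissible. Since $\varphi$ is superadditive, the parts may be taken connected. Call them **clusters**.

A cluster is **big** if $d(C)\ge2b$, and **small** otherwise. By (3.1), every cluster satisfies $d(C)\le2|\partial C|$.

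For a big cluster $C$ and $v\in C$, let $\mu(v)$ be the number of edges at $v$ leaving $C$, plus 1 if $v\in T$. Thus $\mu(v)\le4$ and $\mu(C)=d(C)$.

**Lemma 5.2.**

(i) *Let $S$ be a union of clusters with $d(S)\le\Delta-2b$. The number $e(S)$ of edges between distinct clusters of $S$ is at most $\varepsilon d(S)/2$. So is the number of edges from $S$ to any one small cluster outside $S$.*

(ii) *If $C$ is big and $(A,B)$ is a separation of $G[C]$ of order $r<\varepsilon b/9$, then $\min\{\mu(A),\mu(B)\}\le10r/\varepsilon$.*

*Proof.* (i) Let $C_0$ be empty or a small cluster outside $S$, joined to $S$ by $y$ edges. Merging $S\cup C_0$ into one part is admissible. The slopes of $\varphi$ lie in $[1,1+\varepsilon]$, so minimality gives
$$\varphi(d(C_0))+d(S)+2e(S)\le\varphi\big(d(C_0)+d(S)-2y\big)\le\varphi(d(C_0))+(1+\varepsilon)d(S)-2y .$$
Hence $2e(S)+2y\le\varepsilon d(S)$.

(ii) Split $C$ into two parts of weights $\mu_1\le\mu_2$, joined by $s$ edges. We claim that $3s\ge\varepsilon\min\{\mu_1,b\}$. This is clear if $\mu_1=0$ or $s>\mu_1$. Otherwise the split is admissible, and
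$$\varphi(\mu_1+\mu_2)\le\varphi(\mu_1+s)+\varphi(\mu_2+s)\le\varphi(\mu_1)+\varphi(\mu_2)+3s .$$
Since $\mu_2\ge b$, this proves the claim.

Apply the claim to the parts $A\setminus B$ and $B$, for which $s\le3r$. One of them has weight at most $9r/\varepsilon$. Finally, $\mu(A\cap B)\le4r\le r/\varepsilon$. $\square$

### 5.2. An auxiliary graph

By Lemma 2.1, divide each big cluster into connected **petals** of $\mu$-weight between $g$ and $4g$. Each big cluster has more than $\kappa$ petals. The small clusters are of three kinds.

* A **tiny** cluster has $d(C)<2/\varepsilon$. By Lemma 5.2(i), it is adjacent to no small cluster. Assign it to any adjacent petal.
* An **inner** cluster has at least $1/(2\varepsilon)$ edges to other small clusters.
* The others are **outer**. An outer cluster has $|\partial C|\ge1/\varepsilon$, so it has at least $1/(2\varepsilon)$ edges to petals.

Spread one unit from each outer cluster evenly over its edges to petals. Each petal receives at most $8g\varepsilon=88q$. By integrality of bipartite flows, the outer clusters can be assigned to adjacent petals, at most $88q$ to each.

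A **node** is either an inner cluster, or a petal together with the clusters assigned to it. The nodes partition $V$ into connected sets. The nodes arising from one big cluster form a **zone**. A **block** is a zone or a single inner cluster, and is also identified with its set of vertices.

Let $\Gamma$ be the graph on the nodes in which two nodes are adjacent if an edge of $G$ joins them or they lie in one zone. For a set $U$ of nodes, let $t(U)$ count the vertices of $T$ in them.

A block has at most $\Delta$ nodes, and its value of $d$ is at most $\Delta+2b\Delta\le\Delta^2$. In particular, the degrees of $\Gamma$ are less than $\Theta$. We also have
$$\min\{t(U),t(U^c)\}\le\Theta\,|\partial_\Gamma U| . \tag{5.1}$$
Indeed, let $S$ be the union of the blocks meeting $U$. All but at most $|\partial_\Gamma U|$ of these blocks lie inside $U$ and have no edge leaving $S$. Thus $|\partial_GS|$ and $|S\cap T|-t(U)$ are both at most $\Delta^2|\partial_\Gamma U|$, and (3.1) applies.

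**Lemma 5.3.** *The graph $\Gamma$ is $\kappa$-connected.*

*Proof.* It has at least $|T|/\Theta>\kappa$ nodes. Suppose that a set $Z$ of fewer than $\kappa$ nodes separates the others into nonempty sets $U_1,U_2$. Let $\mathcal Z$ consist of the inner and outer clusters contained in nodes of $Z$. Then $|\mathcal Z|\le z:=88q\kappa$.

Each zone meets exactly one of $U_1,U_2$. Let $S_j$ be the union of the blocks meeting $U_j$, with the clusters of $\mathcal Z$ removed. Then $S_1$, $S_2$ and the clusters of $\mathcal Z$ partition $V$.

Let $y$ be the number of edges between $S_1$ and $S_2$. Each joins different clusters and has an end in a petal or tiny cluster inside a node of $Z$. Therefore
$$y\le\kappa\cdot4g\cdot2/\varepsilon=88\ell^{47}.$$

Choose $S\in\{S_1,S_2\}$ containing at most half of $T$. By (3.1),
$$d(S)\le2|\partial S|\le2y+4bz\le\Delta-2b .$$
Lemma 5.2(i) now gives $|\partial S|\le y+z\varepsilon|\partial S|$. Since $z\varepsilon\le1/2$, it follows that $d(S)\le4y$. Consequently
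$$\sum_{C\subseteq S}d(C)=d(S)+2e(S)\le8y<2b .$$
So $S$ contains no big cluster, and is a nonempty union of inner clusters.

Inner clusters have no tiny neighbors. Hence all $y$ edges end in petals of $Z$, and $y\le4g\kappa$. By Lemma 5.2(i), a cluster in $S$ has at most
$$(z+1)\varepsilon d(S)/2\le8(z+1)\varepsilon g\kappa=z(z+1)<1/(2\varepsilon)$$
edges to other small clusters. This contradicts the definition of an inner cluster. $\square$

### 5.3. Realization of the added edges

**Lemma 5.4.** *Let $\Gamma'$ be a subgraph of $\Gamma$. Suppose that each zone contains at most $q/2$ of its nodes and is left by at most $q/2$ of its edges. Then $\Gamma'$ is a reduction of $G$.*

*Proof.* For each edge of $\Gamma'$ between blocks, retain one corresponding edge of $G$ and mark its ends. Delete all other edges between blocks. Also mark one vertex in each node of $\Gamma'$.

Consider a zone with a nonempty set $X$ of marked vertices, so $|X|\le q$. Let $J$ be the connected subgraph of $G$ induced by the zone, and extend $\mu$ by zero outside its big cluster. Lemma 5.2(ii) then holds for separations of $J$, by restriction.

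Among the separations $(A,B)$ of $J$ with $X\subseteq A$ and $\mu(A)\le10q/\varepsilon$, choose one of least order $r$. The separation $(X,V(J))$ qualifies, so $r\le q$. Put $Y=A\cap B$. Note that $\mu(B)\ge b$, and that $r\ge1$ because $J$ is connected.

Let $K=(2q)^{c_0}$, and let $(A',B')$ be a separation of $J[B]$ of order less than $K$. Then $(A\cup A',B'\cup Y)$ is a separation of $J$ of order at most $K+q$. So one of $A',B'$ has weight at most $10(K+q)/\varepsilon<b/3$. The separations of $J[B]$ of order less than $K$ with $\mu(A')<b/3$ therefore form a tangle.

Suppose that a member $(A',B')$ of this tangle has order less than $r$ and $Y\subseteq A'$. Then $(A\cup A',B')$ is a separation of $J$ of order less than $r$. As $\mu(B')>2b/3$, Lemma 5.2(ii) gives $\mu(A\cup A')\le10q/\varepsilon$. This contradicts the choice of $r$.

Theorem 3.4 thus applies to $J[B]$ and $Y$. No retained edge leaves the zone from $B\setminus Y$. By Lemma 4.4, we may remove $B\setminus Y$ and make $Y$ a clique, leaving the rest of the graph unchanged.

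Every node $P$ of the zone is connected and has $\mu(P)\ge g>\mu(A)$. It is therefore not contained in $A$, so each component of $G[P\cap A]$ meets $Y$. Hence the sets $P\cap A$, for the nodes $P$ of $\Gamma'$ in this zone, have become connected and pairwise adjacent. They are nonempty and contain all the marked vertices of the zone.

Do this in every zone with marked vertices. The resulting graph has $\Gamma'$ as a minor. $\square$

### 5.4. Disjoint linkages

Put $c=\lceil\beta'\ell^2\rceil$.

**Lemma 5.5.** *There are pairwise disjoint induced subgraphs $\Gamma_0,\dots,\Gamma_c$ of $\Gamma$, with $\Gamma_0$ connected, and maps $\pi_i:V(\Gamma)\to V(\Gamma_i)$ with the following properties. Each $\pi_i$ sends every node to itself or a neighbor, $\pi_0$ fixes $\Gamma_0$, and*
$$|\partial_\Gamma\,\pi_i^{-1}(U)|\le\Theta^2|\partial_{\Gamma_i}U|\qquad(1\le i\le c,\ U\subseteq V(\Gamma_i)). \tag{5.2}$$

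*Proof.* Place each node independently in one of $W_0,\dots,W_c,W_1',\dots,W_c'$, each with probability $p=1/(2c+1)$. We have $\kappa p^2=\Omega(\ell^2)$, and all degrees of $\Gamma$ are at least $\kappa$. By Theorem 3.5 and a union bound, with probability $1-o(1)$ every $W_i$ is connected and contains a neighbor of every node.

Let $\pi_i$ fix $W_i$ and send each other node to its first neighbor in $W_i$, in a fixed ordering. Put $\Gamma_0=\Gamma[W_0]$ and $\Gamma_i=\Gamma[W_i\cup W_i']$ for $i\ge1$.

Fix $i\ge1$, condition on such a set $W_i$, and choose a spanning tree of it. Let $U_0\subseteq W_i$ cut $x$ edges of this tree, and put $y=|\partial_\Gamma\pi_i^{-1}(U_0)|$. We verify (5.2) for all $U$ with $U\cap W_i=U_0$. It is immediate if $y\le\Theta^2x$, which includes the case $x=0$.

Otherwise, choose a matching of at least $y/(2\Theta)$ edges in $\partial_\Gamma\pi_i^{-1}(U_0)$. These edges lie in $\Gamma_i$ independently, each with probability at least $p^2$. By Chernoff's bound, at least $p^2y/(4\Theta)\ge y/\Theta^2$ of them do so, except with probability
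$$\exp\big(-p^2y/(16\Theta)\big)\le n^{-3x}.$$
Each such edge $uv$ gives a path $\pi_i(u),u,v,\pi_i(v)$, with repetitions omitted, between $U_0$ and $W_i\setminus U_0$ in $\Gamma_i$. These paths are edge-disjoint, so (5.2) follows.

At most $2n^x$ sets $U_0$ cut $x$ tree edges. The total probability of failure, over all $x\ge1$ and all $i$, is $o(1)$. $\square$

Let $\widehat\Gamma_i$ be obtained from $\Gamma_i$ by contracting its intersection with each block. These intersections are cliques.

Give each node $w$ of $\Gamma_0$ the weight $t(\pi_0^{-1}(w))$. Then $\widehat\Gamma_0$ has degrees at most $\Theta$, vertex weights at most $\Theta^3$, and total weight $|T|$. Apply Lemma 2.1 with $M=\Theta^5$, and discard one part if their number is odd. This gives an even number
$$h\ge|T|/\Theta^7$$
of connected **groups** of nodes of $\Gamma_0$. Each has weight at least $\Theta^5$, and no two meet the same block.

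For $i\ge1$, form $H_i$ from $\widehat\Gamma_i$ by adding one vertex for each group. Join this vertex to the images in $\widehat\Gamma_i$ of the nodes $\pi_i(w)$, for $w$ in the group.

**Lemma 5.6.** *For each bisection $(I,I')$ of the groups, $H_i$ contains $h/2$ disjoint paths from $I$ to $I'$.*

*Proof.* Otherwise, Menger's theorem gives a separator with fewer than $h/2$ vertices. Suppose that $s$ of them lie in $\widehat\Gamma_i$. After it is deleted, more than $s$ groups survive in each of $I$ and $I'$.

Let $U$ consist of the nodes of $\Gamma_i$ whose images are still reachable from the surviving groups of $I$. Then $|\partial_{\Gamma_i}U|\le s\Theta$. Put $U'=\pi_i^{-1}(U)$ and $U''=\pi_0^{-1}(U')$. By (5.2), $|\partial_\Gamma U'|\le s\Theta^3$.

A node $v$ lying in exactly one of $U',U''$ gives an edge $v\pi_0(v)$ of $\partial_\Gamma U'$, and distinct nodes give distinct edges. Together with (5.1), this yields
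$$\min\{t(U''),t((U'')^c)\}\le2s\Theta^4 . \tag{5.3}$$

If $\pi_0(v)$ lies in a surviving group of $I'$, then $v\notin U''$. If it lies in a surviving group of $I$, then $v\in U''$ unless $\pi_i\pi_0(v)$ belongs to a deleted vertex of $\widehat\Gamma_i$. There are at most $s\Theta^3$ such exceptional nodes $v$. Hence both quantities on the left of (5.3) are at least $(s+1)\Theta^5-s\Theta^4$, a contradiction. $\square$

### 5.5. The matrix

*Proof of Theorem 5.1.* The paths of Lemma 5.6 use every group as an endpoint, so they define a perfect matching between $I$ and $I'$. Apply Theorem 3.6, using $H_i$ for the $i$th matching. The result is a $c$-regular multigraph on the groups, with $|\partial S|\ge|S|/2$ for $|S|\le h/2$. Let $F$ be its underlying simple graph.

Each group is attached to its $c$ paths by $c$ edges of the form $w\pi_i(w)$. Inside the image of the group in $\widehat\Gamma_0$, choose a minimal tree containing the points of attachment. Its degrees are at most $c$.

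Lift the edges of all these trees and paths, including the attachments, to edges of $\Gamma$. Let $\Gamma'$ consist of the lifted edges, their ends, and the edges within blocks between those ends. Since the $\Gamma_i$ are disjoint, $F$ is a minor of $\Gamma'$.

A block meets at most one group, and at most one path for each $i$. It therefore contains at most $4c\le q/2$ ends of lifted edges, counted with multiplicity. By Lemma 5.4, $F$ is a reduction of $G$.

Let $L$ be the Laplacian of the multigraph. Cheeger's inequality [13] gives $\lambda_2(L)\ge(1/2)^2/(2c)=1/(8c)$. Thus
$$D=L-\frac1{8c}I$$
is an $F$-matrix with exactly one negative eigenvalue. Suppose that deleting $S$ leaves a positive semidefinite matrix. Testing on the indicator vector of the complement of $S$ gives
$$c|S|\ge|\partial S|\ge\frac{h-|S|}{8c}.$$
By Theorem 4.3,
$$\tau(G)\ge\tau(F)\ge\frac h{8c^2+1}\ge\frac{|T|}{\ell^{O(1)}} .\qquad\square$$

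Theorem 5.1 fails if the matrices are required to be merely positive subdefinite. Such a matrix has a negative entry $d_{uv}$, possibly with $u=v$. By the irreducibility theorem [11, Theorem 4.2], deleting $u$, $v$ and their neighbors leaves a zero matrix. On a graph with degrees at most 3, six deletions therefore suffice, whatever the treewidth. In this sense quasiconvexity on a box is much less restrictive than quasiconvexity on the orthant.

Finally, the matrix $-\mathbf 1\mathbf 1^T$ shows that $\tau(K_r)=r$. Theorems 4.1 and 4.3 then give $\tau(G)=\operatorname{tw}(G)+1$ for chordal graphs and for graphs of treewidth at most 3. We do not know whether this equality holds for every graph.
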